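\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{\tilde{p}_t}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{Simplifying the Theory of Per-Decision Inverse Probability Weighting\\
Using the Probability of No Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a micro-randomized trial, a binary outcome often records whether an event occurs in a window that contains further randomizations. The pd-EMEE estimator of Bao, Bell, Williamson, Garnett and Qian handles these randomizations with inverse probability weights that stop at the first event. Their main theorem states that the estimator is consistent and asymptotically normal and that its sandwich variance estimator is consistent. We give a simpler, self-contained proof. The original argument stratifies on the counterfactual time of the first event and takes four lemmas to identify the effect. We compute the probability of \emph{no} event instead. When there is no event the weight never stops, so ordinary weighting applies. The stopped weight has mean one, so the probability of an event follows by subtraction. The limit theory then needs only a uniform law of large numbers and the central limit theorem. The working model may be misspecified and the covariates may be unbounded.
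\end{abstract}

\section{Introduction}
\label{sec:intro}

Mobile health interventions deliver prompts to people in the course of daily life. A micro-randomized trial (MRT) evaluates such prompts by randomizing each participant at many decision points \citep{klasnja2015,liao2016}. The usual target is the causal excursion effect of a prompt on a near-term, or proximal, outcome \citep{boruvka2018,qian2021}. For example, one may ask how much a notification today, followed by none on the next two days, raises the chance that an app is opened within three days.

The estimator of marginal excursion effect (EMEE) of \citet{qian2021} answers such questions with one inverse probability weight for each later randomization in the window. \citet{bao2025} observed that the weights after the first event can be dropped, because the outcome is settled by then. They called this per-decision inverse probability weighting (IPW), after \citet{precup2000}, and called the estimator pd-EMEE. Their Theorem~1 gives its large-sample theory. Most of the proof is spent on the random number of factors in the weight. It partitions the sample space by the counterfactual time of the first event, runs an induction within each part, and then converts a counterfactual weight into the observed one.

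Our contribution is a proof of that theorem in which the time of the first event plays no role. Let $Y$ be the binary outcome, $W$ the per-decision weight and $W'$ the ordinary weight. The key observation is that
\begin{equation}
\label{eq:key}
WY = W - W'(1-Y),
\end{equation}
because no factor is dropped when $Y=0$. The first term on the right has mean one. The second is the ordinary IPW expression for the counterfactual probability of no event. Hence the mean of $WY$ is the counterfactual probability of an event.

The ingredients are classical. Stopped likelihood ratios are familiar in importance sampling \citep{glynn1989}, and passing between weighted failures and weighted survivors is familiar in survival analysis \citep{satten2001}. We use them here to remove the stratification from the proof. The estimator and the theorem are due to \citet{bao2025}.

Section~\ref{sec:def} gives the setting and the identification result. Section~\ref{sec:method} defines the estimator and states the theorem, and Section~\ref{sec:disc} discusses the scope of the argument. Supplementary Materials~\ref{app:id} and~\ref{app:thm} contain the complete proof, and Supplementary Material~\ref{app:lit} compares it with earlier work.

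\section{Definitions and Assumptions}
\label{sec:def}

\subsection{Notation and MRT Data Structure}

We observe $n$ independent and identically distributed individuals and write $\Pn$ for the average over them. The number of decision points $T$ and the window length $\Delta\ge1$ are fixed. An individual's data are
\[
O=(X_1,A_1,\ldots,X_{T+\Delta-1},A_{T+\Delta-1},X_{T+\Delta}),
\]
where $A_j\in\{0,1\}$ is the treatment at time $j$ and $X_j$ is what is recorded between $A_{j-1}$ and $A_j$. Write $\bar A_j=(A_1,\ldots,A_j)$, and similarly $\bar X_j$. The history is $H_j=(\bar X_j,\bar A_{j-1})$, and the known randomization probability is $p_j=P(A_j=1\mid H_j)$. An availability indicator $I_j$ is part of $X_j$, and $I_j=0$ forces $A_j=0$. If randomization ends at time $T$, put $I_j=0$ for $j>T$.

The binary sub-outcome $R_j$, a function of $H_j$, indicates an event between times $j-1$ and $j$. The proximal outcome for decision point $t\le T$ is $Y_t=\max(R_{t+1},\ldots,R_{t+\Delta})$. Empty products equal $1$, $0^0=1$, and $|\cdot|$ is the Euclidean norm of a vector or matrix.

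\subsection{Potential Outcomes and Causal Excursion Effects}

Let $X_j(\bar a_{j-1})$, $R_j(\bar a_{j-1})$ and $Y_t(\bar a_{t+\Delta-1})$ be the potential outcomes under a given treatment sequence, and let $\bar 0_k$ be a string of $k$ zeros. Let $S_t\in\mathbb R^p$ be a vector of moderators computed from $H_t$, with first entry $1$. For $a\in\{0,1\}$ put
\[
Y_t^a=Y_t(\bar A_{t-1},a,\bar 0_{\Delta-1}),\qquad
m_t^a=E(Y_t^a\mid S_t,I_t=1).
\]
The causal excursion effect is $\mathrm{CEE}(S_t)=\log(m_t^1/m_t^0)$. Its definition presupposes that both means are positive.

\subsection{Identification of Parameters}

We use the four causal assumptions of \citet{bao2025}.

\begin{asu}[SUTVA]
\label{a:sutva}
There is no interference between individuals, and the observed $X_j$, $R_j$ and $Y_t$ equal their potential outcomes under the treatments received.
\end{asu}

\begin{asu}[Sequential ignorability]
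\label{a:ign}
Given $H_j$ and $I_j=1$, the treatment $A_j$ is independent of the family of later potential sub-outcomes $\{R_k(\bar a_{k-1}): k>j,\ \bar a_{k-1}\in\{0,1\}^{k-1}\}$.\footnote{Here $k$ runs to $T+\Delta$, the end of follow-up. \citet{bao2025} print the upper limit as $T$, but they apply the assumption to every sub-outcome that enters $Y_1,\ldots,Y_T$.}
\end{asu}

\begin{asu}[Positivity]
\label{a:pos}
For some $\varepsilon>0$, we have $\varepsilon\le p_j\le1-\varepsilon$ whenever $I_j=1$.
\end{asu}

\begin{asu}[Maximum property]
\label{a:max}
$Y_t(\bar a_{t+\Delta-1})=\max_{t<k\le t+\Delta}R_k(\bar a_{k-1})$ for every treatment sequence.
\end{asu}

Put $\rho_j=\ind(A_j=0)/(1-p_j)$. This variable is bounded, and $E(\rho_j\mid H_j)=1$. The ordinary and per-decision weights are
\[
W_t'=\prod_{j=t+1}^{t+\Delta-1}\rho_j,
\qquad
W_t=\prod_{j=t+1}^{t+\Delta-1}\rho_j^{\,\ind(R_{t+1}=\cdots=R_j=0)}.
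\]
The following lemma is proved from \eqref{eq:key} in Supplementary Material~\ref{app:id}.

\begin{lem}
\label{lem:id}
Under Assumptions~\ref{a:sutva}--\ref{a:max}, for $a\in\{0,1\}$ and on the event $I_t=1$,
\[
E(W_t\mid H_t,A_t=a)=1,\qquad
E(W_tY_t\mid H_t,A_t=a)=E(Y_t^a\mid H_t).
\]
\end{lem}

Averaging the second identity given $S_t$ and $I_t=1$ expresses $m_t^a$, and hence $\mathrm{CEE}(S_t)$, in terms of the observed data.

\section{pd-EMEE: The Estimator and Its Large-Sample Theory}
\label{sec:method}

Suppose that, for some $\beta^*\in\mathbb R^p$,
\begin{equation}
\label{eq:model}
\mathrm{CEE}(S_t)=S_t^\top\beta^*,\qquad 1\le t\le T.
\end{equation}
The analyst chooses features $g_t=g(H_t)\in\mathbb R^q$ and numerator probabilities $\tp=\tp(S_t)\in(0,1)$. As in the original proof, these are fixed functions. The working model for $E(Y_t^0\mid H_t,I_t=1)$ is $e^{g_t^\top\alpha}$, and it need not be correct. Put
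\[
M_t=\Big(\frac{\tp}{p_t}\Big)^{A_t}\Big(\frac{1-\tp}{1-p_t}\Big)^{1-A_t},
\qquad w_t=I_tM_tW_t,
\]
with $w_t=0$ when $I_t=0$. For $\theta=(\alpha,\beta)$, the estimating function is
\begin{equation}
\label{eq:U}
U(\theta)=\begin{bmatrix}U_1(\theta)\\U_2(\theta)\end{bmatrix}
=\sum_{t=1}^T w_t\big(e^{-A_tS_t^\top\beta}Y_t-e^{g_t^\top\alpha}\big)
\begin{bmatrix}g_t\\(A_t-\tp)S_t\end{bmatrix}.
\end{equation}
The pd-EMEE is any estimator $\hat\theta=(\hat\alpha,\hat\beta)$ in the parameter space $\Theta$ that solves $\Pn U(\hat\theta)=0$ with probability tending to one. Write $\dot U=\partial U/\partial\theta^\top$.

\begin{thm}[{\citealp[Theorem~1]{bao2025}}]
\label{thm:main}
Suppose that model \eqref{eq:model}, Assumptions~\ref{a:sutva}--\ref{a:max} and the regularity conditions in Supplementary Material~\ref{app:thm} hold. Then $\hat\beta\pto\beta^*$, and $\sqrt n(\hat\beta-\beta^*)$ converges in distribution to $N(0,\Sigma)$ for some matrix $\Sigma$. The lower right $p\times p$ block of
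\begin{equation}
\label{eq:sandwich}
\{\Pn\dot U(\hat\theta)\}^{-1}\;\Pn\{U(\hat\theta)U(\hat\theta)^\top\}\;\{\Pn\dot U(\hat\theta)\}^{-\top}
\end{equation}
converges in probability to $\Sigma$.
\end{thm}

The two identities of Lemma~\ref{lem:id} have separate roles in the proof. The first removes the working model from $EU_2$. The second places the zero of $EU_2$ at $\beta^*$.

\begin{rmk}
\textit{(Relation to EMEE.)}
EMEE uses \eqref{eq:U} with $W_t'$ in place of $W_t$. By \eqref{eq:key}, $(W_t-W_t')Y_t=W_t-W_t'$. The $t$th summands of the two estimating functions therefore differ by $W_t-W_t'$ times a function of $(H_t,A_t)$, and this difference has conditional mean zero. So whenever the summands are integrable, the two estimating functions have the same mean at every $\theta$, even if \eqref{eq:model} fails.
\end{rmk}

\begin{rmk}
\textit{(Cumulative events.)}
The proof of Lemma~\ref{lem:id} treats one $t$ at a time. It therefore also covers the generalized maximum property of \citet{bao2025}, in which $R_k$ is replaced throughout by the indicator $R_{t,k}$ that the event has occurred between $t$ and $k$.
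\end{rmk}

\section{Discussion}
\label{sec:disc}

A weighted distribution on $\{0,1\}$ is determined by its total mass and its mass at $0$. Stopping the weight at the first event changes neither. This is why per-decision IPW needs no identification theory beyond that of ordinary IPW.

\citet{bao2025} also study an augmented estimator, pd-EMEE2, by appeal to the general theory of \citet{cheng2026}. The per-decision weight enters that argument through one moment condition: $U_2$, with the term $e^{g_t^\top\alpha}$ deleted, has mean zero at $\beta^*$. Step~1 of our proof of Theorem~\ref{thm:main} gives this condition as well. We do not revisit the rest of their analysis of pd-EMEE2.

\appendix
\numberwithin{equation}{section}
\section*{Supplementary Materials}

\section{Parameter Identification}
\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
We work on the event $\{I_t=1,A_t=a\}$, which is determined by $H_j$ for every $j>t$. Write $E_a=E(\,\cdot\mid H_t,A_t=a)$.

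\textbf{Step 1: Total mass.}
The factor of $W_t$ with index $j$ is either $\rho_j$ or $1$, and $H_j$ determines which. It thus has conditional mean one given $H_j$. The earlier factors are functions of $H_j$. Integrating out the factors from last to first gives $E_aW_t=1$.

\textbf{Step 2: Mass at zero.}
Put $Z_j=\rho_{t+1}\cdots\rho_j\,(1-Y_t^a)$ for $t\le j<t+\Delta$. If $Y_t=0$, then $W_t=W_t'$. If $W_t'\ne0$, then $Y_t=Y_t^a$ by Assumption~\ref{a:sutva}. Hence
\[
W_t(1-Y_t)=W_t'(1-Y_t)=Z_{t+\Delta-1}.
\]
For $t<j<t+\Delta$, Assumptions~\ref{a:sutva} and~\ref{a:max} give
\[
Z_{j-1}=\rho_{t+1}\cdots\rho_{j-1}\prod_{k=t+1}^{j}(1-R_k)
\prod_{k=j+1}^{t+\Delta}\{1-R_k(\bar A_{t-1},a,\bar 0_{k-t-1})\},
\]
since both sides vanish unless $A_{t+1}=\cdots=A_{j-1}=0$. So $Z_{j-1}$ is a function of $H_j$ and the later potential sub-outcomes. It is therefore independent of $A_j$ given $H_j$, by Assumption~\ref{a:ign} if $I_j=1$ and trivially if $I_j=0$. Since $Z_j=\rho_jZ_{j-1}$ and $E(\rho_j\mid H_j)=1$, we get $E_aZ_j=E_aZ_{j-1}$. Thus
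\[
E_a\{W_t(1-Y_t)\}=E_aZ_t=1-E(Y_t^a\mid H_t),
\]
where the last equality uses Assumption~\ref{a:ign} at time $t$. Subtracting this from $E_aW_t=1$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Write $\Psi(\theta)=EU(\theta)$. The regularity conditions are the following.

\begin{asu}
\label{a:root}
The set $\Theta\subset\mathbb R^{q+p}$ is compact. The function $\Psi$ has exactly one zero $\theta'=(\alpha',\beta')$ in $\Theta$, and this zero is an interior point.
\end{asu}

\begin{asu}
\label{a:mom}
$E\sup_\Theta|U|^2<\infty$, and every $S_t$ and $g_t$ has a finite fourth moment.
\end{asu}

These are the conditions of \citet{bao2025}, with their moment conditions on $\exp(S_t)$ and $\exp(g_t)$ dropped and with interiority made explicit. Supplementary Material~\ref{app:compare} explains why interiority loses nothing.

The diagonal blocks of $\dot U$ are
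\begin{equation}
\label{eq:blocks}
\frac{\partial U_1}{\partial\alpha^\top}=-\sum_t w_te^{g_t^\top\alpha}g_tg_t^\top,
\qquad
\frac{\partial U_2}{\partial\beta^\top}=-\sum_t w_tA_t(1-\tp)e^{-S_t^\top\beta}Y_tS_tS_t^\top.
\end{equation}
The next lemma lets us take expectations term by term and differentiate under the expectation. It is immediate for bounded covariates. We verify it in general after the main argument.

\begin{lem}
\label{lem:int}
Under Assumptions~\ref{a:pos}, \ref{a:root} and~\ref{a:mom}, there is a closed ball $B\subset\Theta$ of positive radius, centered at $\theta'$, such that $E\sup_B|\dot U|<\infty$ and each of the $T$ summands of $U_2(\theta)$ is integrable for $\theta\in B$.
\end{lem}

We also use the uniform law of large numbers \citep[Lemma~2.4]{newey1994}: if $K$ is compact, $f(O,\theta)$ is measurable in $O$ and continuous in $\theta\in K$, and $E\sup_K|f|<\infty$, then $Ef$ is continuous on $K$ and $\sup_K|\Pn f-Ef|\pto0$.

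\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The mean of $U_2$.}
On $I_t=1$, the definition of $M_t$ gives
\[
E\{M_t(A_t-\tp)Z\mid H_t\}
=\tp(1-\tp)\{E(Z\mid H_t,A_t=1)-E(Z\mid H_t,A_t=0)\}.
\]
Take $Z=W_t(e^{-A_tS_t^\top\beta}Y_t-e^{g_t^\top\alpha})$. By Lemma~\ref{lem:id},
\[
E(Z\mid H_t,A_t=a)=e^{-aS_t^\top\beta}E(Y_t^a\mid H_t)-e^{g_t^\top\alpha},
\]
so the working model cancels in the difference. Now condition on $(S_t,I_t)$ and use $m_t^1=m_t^0e^{S_t^\top\beta^*}$. For $\theta\in B$ this gives
\begin{equation}
\label{eq:mean}
EU_2(\theta)=\sum_tE\big[c_t\{e^{S_t^\top(\beta^*-\beta)}-1\}S_t\big],
\qquad c_t=I_t\tp(1-\tp)m_t^0 .
\end{equation}

\textbf{Step 2: The zero of $\Psi$ and the derivative there.}
Let $D=E\dot U(\theta')$, which is the derivative of $\Psi$ at $\theta'$ by Lemma~\ref{lem:int}. Its lower left block is zero, because \eqref{eq:mean} does not involve $\alpha$. By \eqref{eq:blocks} and Lemma~\ref{lem:id}, its diagonal blocks are
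\[
D_{11}=-\sum_tE\big(I_te^{g_t^\top\alpha'}g_tg_t^\top\big),\qquad
D_{22}=-\sum_tE\big(c_te^{S_t^\top(\beta^*-\beta')}S_tS_t^\top\big).
\]
Suppose $v^\top D_{22}v=0$. Since $c_t>0$ on $I_t=1$, we have $I_tS_t^\top v=0$ almost surely for every $t$. Then $U$ is unchanged when $\beta$ moves in the direction $v$, so $v=0$ by Assumption~\ref{a:root}. The same reasoning applies to $D_{11}$ and $\alpha$. Both blocks are thus negative definite, and $D$ is invertible.

Next put $v=\beta^*-\beta'$ and $x_t=S_t^\top v$. By \eqref{eq:mean},
\[
0=v^\top EU_2(\theta')=\sum_tE\{c_tx_t(e^{x_t}-1)\}.
\]
As $x(e^x-1)>0$ for $x\neq0$, every $c_tx_t$ vanishes almost surely. Hence $D_{22}v=0$, and so $\beta'=\beta^*$.

\textbf{Step 3: Passing to the limit.}
The uniform law for $U$ on $\Theta$ gives $\Psi(\hat\theta)\pto0$. Since $\Psi$ is continuous with a unique zero in a compact set, $\hat\theta\pto\theta'$. With probability tending to one, $\hat\theta\in B$ and
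\[
0=\Pn U(\theta')+D_n(\hat\theta-\theta'),\qquad
D_n=\int_0^1\Pn\dot U\{\theta'+s(\hat\theta-\theta')\}\,ds.
\]
The uniform law for $\dot U$ and $UU^\top$ on $B$ gives
\[
D_n\pto D,\qquad \Pn\dot U(\hat\theta)\pto D,\qquad
\Pn\{U(\hat\theta)U(\hat\theta)^\top\}\pto V:=E\{U(\theta')U(\theta')^\top\}.
\]
By the central limit theorem and Slutsky's lemma, $\sqrt n(\hat\theta-\theta')$ converges in distribution to $N(0,D^{-1}VD^{-\top})$, and \eqref{eq:sandwich} converges in probability to $D^{-1}VD^{-\top}$. The theorem follows, with $\Sigma$ the lower right block of this matrix.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
We first show that a real exponential sum $f(x)=\sum_{k=1}^Nb_ke^{\lambda_kx}$ with all $|\lambda_k|\le1$ satisfies
\begin{equation}
\label{eq:bern}
|f'(0)|\le C_N\max_{j=0,\ldots,N-1}|f(j)|.
\end{equation}
Let $Q(z)=\sum_{j<N}d_jz^j$ be the polynomial of least degree that equals $\log z$ at the points $e^{\lambda_k}\in[1/e,e]$. The divided differences of $\log$ on this interval are bounded by its derivatives there. So by Newton's interpolation formula, the $d_j$ are bounded in terms of $N$ alone. Now $f'(0)=\sum_kb_kQ(e^{\lambda_k})=\sum_jd_jf(j)$, which gives \eqref{eq:bern}.

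Put $F=\sup_\Theta|U|$, $L=1+\sum_t(|g_t|+|S_t|)$ and $N=2T$, and let $C$ denote nonrandom constants. Choose $r\in(0,1]$ so that $\Theta$ contains the closed ball of radius $2r$ about $\theta'$, and let $B$ have radius $r$. For $\theta\in B$ and a unit vector $v$, apply \eqref{eq:bern} to each coordinate of $x\mapsto U\{\theta+xrv/(NL)\}$. This gives $\sup_B|\dot U|\le CLF$.

Taking traces in \eqref{eq:blocks} now shows that, on $B$,
\[
w_te^{g_t^\top\alpha}|g_t|^2\le CLF,\qquad
w_tA_t(1-\tp)e^{-S_t^\top\beta}Y_t|S_t|^2\le CLF.
\]
Moreover $w_t$ is bounded, $|S_t|\ge1$, and $e^{g_t^\top\alpha}$ is bounded when $|g_t|\le1$. So each summand of $U_2$ has norm at most $CL(1+LF)$. Both this bound and $CLF$ are integrable, because $E(L^2F)\le(EL^4\,EF^2)^{1/2}<\infty$.
\end{proof}

\section{Connection to the Literature}
\label{app:lit}

\subsection{Comparison with the Original Proof}
\label{app:compare}

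The proof of \citet{bao2025} is the only earlier proof of Theorem~\ref{thm:main} that we know. For each $t$ it introduces $\Delta$ strata, defined by the counterfactual time of the first event. Its four identification lemmas
\begin{enumerate}
\item show that treatments after the first event do not change the outcome;
\item carry out the IPW induction conditionally on each stratum;
\item recombine the strata into a weight built from potential sub-outcomes; and
\item replace that weight by the observed one, in two cases.
\end{enumerate}
Supplementary Material~\ref{app:id} keeps only the induction, and runs it once with no strata. Its other ingredient, that $W_t$ has conditional mean one, is also needed in the original proof, where it is used tacitly to cancel the working model. For normality, the original proof invokes Theorem~5.21 of \citet{vdv1998}, which rests on Donsker theory. We use the fundamental theorem of calculus and the same uniform law that the sandwich estimator requires in either proof.

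The hypotheses of that cited theorem include a square-integrable Lipschitz constant for $U$ in a neighborhood of $\theta'$ and a nonsingular derivative of $\Psi$ at $\theta'$. The original proof takes these for granted. Lemma~\ref{lem:int} and the invertibility argument in Step~2 are included so that we need not do so. Under those two hypotheses $\theta'$ is an isolated zero, and a small ball about it can be added to $\Theta$ without disturbing the other conditions. Interiority therefore excludes no case covered by the original proof. Some such condition is necessary. If $g_t=(1,1)^\top$ and $\Theta$ fixes the second entry of $\alpha$ at $0$, the zero in $\Theta$ can be unique although the matrix inverted in \eqref{eq:sandwich} has two equal rows.

\subsection{Sources of the Ingredients}

The induction in Supplementary Material~\ref{app:id} is the standard argument for ordinary IPW \citep{robins2000}. Its version for excursion effects is Lemma~A.1 of \citet{qian2021}, on which the extension of EMEE to categorical treatments also relies \citep{lin2026}. \citet{rowland2020} and \citet{liu2020} explain per-decision importance sampling for sums of rewards by conditioning, using the fact that importance weights have mean one. If the first later treatment is viewed as censoring, \eqref{eq:key} is an analogue of the equivalence between the weighted-failure and weighted-survivor forms of the Kaplan--Meier estimator \citep{satten2001}. One can also read $W_t$ as the weight for a dynamic regime that withholds treatment until the event and then returns to the trial protocol. See \citet{murphy2001} for such weights, and \citet{loewinger2024} for excursion effects under dynamic regimes.

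In Supplementary Material~\ref{app:thm}, Step~1 is the weighting and centering calculation of \citet{boruvka2018}, \citet{qian2021} and \citet{bao2025}, carried out at a general $\beta$. Step~3 is the classical argument for smooth estimating equations \citep{newey1994}. Inequality \eqref{eq:bern} is a crude Bernstein-type inequality for exponential sums; see \citet{borwein1996} for a sharp one.

\end{document}
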